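# Private Discoveries: Unawareness, Rationalizability, and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discovery processes of Schipper (2017), a player can find out what others have discovered without observing anything that would tell her. We study the process in which she learns only from her own feedback. We consider myopic players in finite simultaneous-move games with two levels of awareness. Suppose that $m$ of the $n$ players are initially unaware and that beliefs about nature are unrestricted. If $m=1$, or if $m=2$ and $n\le 3$, then a player who can ever become aware under rationalizable play can do so within two plays. In all other cases it is undecidable whether a given player can ever become aware. This remains true when aware players learn of each other's awareness just one play late. With a common prior over nature's moves, two players suffice for a similar conclusion. Among such games with rational data and a unique rationalizable action for every type at every date, the probabilities of discovery are exactly the left-computably-enumerable numbers in $[0,1]$.

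## 1 Introduction

When a player discovers a novel action, how do the other players find out? What happens if nobody tells them?

Schipper (2017, 2021) models recurrent play of a game with unawareness, in the sense of Heifetz, Meier, and Schipper (2013), as a *discovery process*. After each play, the game is replaced by its *discovered version*, in which each player's information sets are lifted to the tree she has become aware of. There are finitely many versions, so the long run can be read off a finite graph.

A player's information sets, however, also describe how her opponents see her. Lifting them informs every sufficiently aware opponent of her discovery, whether or not that opponent observed it. In effect, discoveries are announced. This is harmless under perfect monitoring. It is a substantive assumption when, for instance, a firm cannot tell whether a rival has noticed its new technique.

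We remove the announcement. Players remain myopic and choose rationalizable actions, but each knows only her own past signals. There is just one thing to discover, so each player's awareness changes at most once. We ask who can ever discover it, and with what probability.

Theorem 1 answers the first question for every number $n$ of players and every number $m$ of initially unaware players, when beliefs about nature are unrestricted. If $m=1$, or $m=2$ and $n\le3$, it is enough to inspect two plays. Otherwise the question is undecidable, and the earliest possible date of a discovery has no computable bound. Delaying the announcement by a single play is enough for this conclusion.

Theorem 2 answers the second question for two players, one of them initially unaware, with a common prior over nature's moves and uniquely rationalizable play. With announcements, the probability of discovery is zero or one. Without them, it can be any number in $[0,1]$ that is computably approximable from below, and no algorithm can approximate it in general.

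Tada (2022) studies a discovery process in simultaneous-move games in which players best respond to the preceding play, and proves convergence to sets closed under rational behavior. We are not aware of earlier work on the two questions above. The sensitivity of behavior to higher-order uncertainty goes back to Rubinstein (1989).

The closest technical results concern epistemic planning and related models. Aucher and Bolander (2013) prove undecidability with two agents and no factual change. Klein and Rendsvig (2017) simulate Turing machines by epistemic updates, and Lê Cong, Pinchinat, and Schwarzentruber (2018) simulate cellular automata. Berwanger and van den Bogaard (2015) encode tilings in the chains of indistinguishability between two players. Madani, Hanks, and Condon (2003) prove undecidability for planning with a hidden Markov state. We borrow from this literature the idea of storing a computation in what players cannot distinguish. We also borrow the use of quadratic scoring rules (Brier, 1950) to elicit higher-order beliefs, as in Dekel, Fudenberg, and Morris (2006).

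Those undecidability results do not apply directly here. They use preconditions that can test what an agent knows, or an environment with a changeable state. Our stage game is the same at every date, and the only changing facts are a few irreversible changes of awareness. Moreover, without a prior, a player who considers more things possible has more rationalizable actions, so no action can be made conditional on her ruling something out. Our constructions build the necessary memory out of uncertainty about who has discovered the secret. Proofs are in the appendix.

## 2 Simple Example

Ann is aware of a new technique. Bob and Carol are not. In each play, nature may leak the technique to Bob. While unaware, Bob can only choose *old*. Once aware, he has the strictly dominant action *new*. Ann moves simultaneously with him, and her payoffs are as follows.

| | old | new |
|---|---|---|
| left | 3 | 0 |
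| right | 0 | 3 |
| consult Carol | 2 | 2 |

Carol has no choice to make, but she becomes aware if she is consulted. Ann observes only her own action and payoff.

In the first play Ann chooses *left* and receives 3, whether or not there is a leak. In Schipper's process, she chooses *left* again if there was no leak and *right* if there was one. Carol never becomes aware.

Yet Ann observed the same thing in both cases. If she assigns probability one half to a leak, she strictly prefers to consult Carol. So without the announcement Carol can discover the technique in the second play.

Ann's payoff does reveal whether Bob was aware when he moved. Her information about him is thus only one play out of date. Theorem 1 shows that, with one more player, such a delay can make the process unpredictable by any algorithm.

## 3 Games with One Secret

There is a finite set $I$ of players, and nature has index $0$. All move simultaneously. Each $i\in I\cup\{0\}$ has a finite action set $A_i$ and a nonempty subset $A_i^T\subseteq A_i$. The products $A$ and $A^T\ne A$ describe an upper tree $\bar T$ and a lower tree $T$. The *secret* is the part of $\bar T$ missing from $T$.

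Player $i$ has a payoff function $u_i:A\to\mathbb Q$ and receives a signal $y_i(a)$, which determines her own action and payoff. A signal is *revealing* if it does not belong to $y_i(A^T)$. Let $D(a)$ be the set of players whose signal at $a$ is revealing. We call these data a *game with one secret*.

Each set $K\subseteq I$ of aware players gives a game with unawareness $\Gamma_K$ with the two trees $T$ and $\bar T$. At the root of $\bar T$, player $i$'s information set lies in $\bar T$ if $i\in K$ and in $T$ otherwise. At a terminal node $a$ of $\bar T$, it consists of the terminal nodes with signal $y_i(a)$, taken in $\bar T$ if $i\in K\cup D(a)$ and in $T$ otherwise. Within $T$, terminal nodes are also partitioned by signals. By Definition 2 of Schipper (2017), the discovered version of $\Gamma_K$ after play $a$ is $\Gamma_{K\cup D(a)}$.

In $\Gamma_K$ every aware player knows $K$. To drop this feature, define an *awareness structure* to be a finite set $H$ with a map $K:H\to 2^I$ and an equivalence relation $\sim_i$ for each player. We require that whether $i\in K(h)$ is constant on each class of $\sim_i$. These classes are the *types* of $i$.

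### 3.1 Rationalizability

Let $R_i^T$ be player $i$'s set of correlated rationalizable actions in the game restricted to $A^T$, with unrestricted beliefs about nature. If $i\notin K(h)$, put $R_i^k(h)=R_i^T$ for all $k$. If $i\in K(h)$, put $R_i^0(h)=A_i$, and let $R_i^{k+1}(h)$ be the set of best replies in $A_i$ to beliefs concentrated on
$$
\bigcup_{h'\sim_i h}\Big(A_0\times\prod_{j\in I\setminus\{i\}}R_j^k(h')\Big).
$$
These sets are nonempty and decreasing, so they reach a fixed point $R_i(h)$. Write $R(h)=A_0\times\prod_{i\in I}R_i(h)$.

For aware types, this is rationalizability under incomplete information without a prior (cf. Battigalli and Siniscalchi, 2003). Unaware types take the game to be $T$.

For the one-point structure with aware set $K$, we write $R[K]$. Since all moves are made at the root, $R[K]$ is the set of plays induced by extensive-form rationalizable strategies in $\Gamma_K$.

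## 4 Private Discovery Processes

Fix a set $K_0$ of initially aware players.

**Definition 1.** The *private discovery process* is the following sequence of awareness structures. The set $H_0$ contains only the empty history, with aware set $K_0$. Then
$$
H_{t+1}=\{(h,a):h\in H_t,\ a\in R(h)\},\qquad K(h,a)=K(h)\cup D(a).
$$
Two histories are equivalent for $i$ if they give her the same sequence of signals. The *public discovery process* is obtained by replacing $R(h)$ with $R[K(h)]$.

The public histories are the plays of Schipper's rationalizable discovery processes. In both processes, a player who receives no revealing signal continues to reason within $T$.

**Proposition 1.** *Every public history is a private history. If the aware set is constant on every aware type in $H_0,\dots,H_t$, then the two processes have the same histories of length $t+1$.*

In particular, the processes coincide when all players observe the action profile. The following property says that aware players receive the news with a delay of at most one play.

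**Definition 2.** *Awareness is recognized after one play* if, for all $(h,a),(h',a')\in H_{t+1}$ and all $i\in K(h)$, the relation $(h,a)\sim_i(h',a')$ implies $K(h)=K(h')$.

## 5 Rationalizable Discoveries

An initially unaware player *can discover by date $t$* if she is aware at some history of length $t$. She *can discover* if this holds for some $t$. Unless stated otherwise, we refer to the private process.

**Theorem 1.** *Fix $n\ge2$ and $1\le m\le n$. Consider games with one secret that have $n$ players, of whom $m$ are initially unaware.*

*(i) Suppose that $m=1$, or that $m=2$ and $n\le3$. Then a player who can discover can do so by date $2$. If $m=1$ or $n=2$, the same players can discover in the private and the public process.*

*(ii) Suppose that $m\ge3$, or that $m=2$ and $n\ge4$. From any Turing machine one can compute a game with an initially unaware player, Dan, who can discover if and only if the machine halts on the empty tape. In this game awareness is recognized after one play, and Dan cannot discover in the public process.*

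Each $H_t$ can be computed by linear programming. Hence in case (ii) no computable function of the game bounds the earliest date at which a player who can discover does so. Every path still contains at most $m$ discoveries. What is lost is the ability to tell in general whether a further discovery is possible.

The games in (ii) are large and have payoff ties. In the construction for $m\ge3$, an unaware player may receive a signal that he can explain only by a dominated action of another player. In the construction for $m=2$, players who remain unaware see exactly what they expect.

## 6 Probability of Discovery

Theorem 1 allows several rationalizable actions and does not link beliefs across dates by Bayes' rule. We now remove both features.

Let nature's action be drawn independently at each date from a full-support rational distribution $\rho$. Aware players know $\rho$. Unaware players use its conditional on $A_0^T$.

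Given a distribution $\mu_t$ on $H_t$, we modify the elimination procedure as follows. An aware type $\tau$ must believe that the history $h$ has distribution $\mu_t(\cdot\mid\tau)$, that her opponents choose actions that have survived at $h$, and that nature moves independently according to $\rho$. This is interim correlated rationalizability (Dekel, Fudenberg, and Morris, 2007). If every type is left with one action, these actions and $\rho$ determine $H_{t+1}$ and $\mu_{t+1}$.

**Definition 3.** The process is *determinate* if, at every date, every type is left with exactly one action. Player $i$'s *probability of discovery* is then $\lim_t\mu_t\{h:i\in K(h)\}$.

With one unaware player and announcements, the same game is played until he discovers. If play is determinate, his probability of discovery is therefore zero or one.

A real number is *left-computably enumerable* (left-c.e.) if it is the limit of a computable nondecreasing sequence of rationals. Examples include all computable numbers and Chaitin's (1975) halting probability.

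**Theorem 2.** *Consider two-player games with one secret and a rational prior, in which Ann is initially aware, Bob is not, and the private process is determinate.*

*(i) A number $p\in[0,1]$ is Bob's probability of discovery in some such game if and only if it is left-c.e.*

*(ii) From any Turing machine and any rational $\varepsilon\in(0,1/4]$, one can compute such a game in which Bob's probability of discovery is $1$ if the machine halts on the empty tape, and $\varepsilon$ otherwise.*

*(iii) For every such $\varepsilon$, there is such a game in which, with probability $1-\varepsilon$, Bob never discovers and Ann's sequence of actions is not eventually periodic.*

Thus a steady state of awareness need not bring a steady state of behavior, even when rationalizability leaves the players no choice.

## Appendix: Proofs

### A.1 Proposition 1 and Theorem 1(i)

**Lemma 1.** *Let $\pi:H\to H'$ be a map between awareness structures that preserves aware sets. Suppose that $h\sim_i h'$ and $i\in K(h)$ imply $\pi(h)\sim_i\pi(h')$. Then $R(h)\subseteq R(\pi(h))$.*

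*Proof.* We show $R_i^k(h)\subseteq R_i^k(\pi(h))$ by induction on $k$. The sets are equal for $k=0$ and for unaware players. Given the inclusions for $k$, every belief allowed at $h$ in the next round is also allowed at $\pi(h)$. ∎

*Proof of Proposition 1.* Mapping a one-point structure to $h$ gives $R[K(h)]\subseteq R(h)$. Under the additional hypothesis, Lemma 1 also applies to $h\mapsto K(h)$, viewed as a map into $2^I$ with equality as every player's relation. This gives the reverse inclusion. Both claims follow by induction on the length of histories. ∎

*Proof of Theorem 1(i).* Let $t+1$ be the first date by which Dan can discover, so that he is unaware throughout $H_0,\dots,H_t$. If $m=1$, the aware set there is always $K_0$. If $m=2$, call the other unaware player Bob. The aware set is then $K_0$ or $K_1=K_0\cup\{\text{Bob}\}$, and it is constant on each of Bob's types. In this case there is at most one further player, Ann.

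Suppose first that $m=2$, $t\ge1$, and $H_1$ contains histories $g_0\sim_{\rm Ann}g_1$ with aware sets $K_0$ and $K_1$. Send each history in $H_t$ to the $g_j$ with the same aware set. By Lemma 1, a profile that is revealing for Dan belongs to $R(g_0)$ or $R(g_1)$. So Dan can discover by date 2.

In all other cases, the aware set is constant on every aware type in $H_0,\dots,H_t$. To see this, consider a first failure $(h,a)\sim_{\rm Ann}(h',a')$. We have $K(h)=K(h')$, and this set must be $K_0$. Lemma 1 gives $a,a'\in R[K_0]$, so $a$ and $a'$ form a pair $g_0,g_1$ as above, a contradiction.

By Proposition 1, Dan can therefore discover in the public process. The revealing profile lies in $R[K_0]$, or it lies in $R[K_1]$ and $K_1$ can be reached from $K_0$ in one play. Either way he can discover by date 2. This second case includes all games with $m=1$ or $n=2$. ∎

### A.2 From protocols to games

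We first show that rationalizable play can implement any finite protocol whose conditions assert only possibilities.

Single out two players, Ann and Bob, and call each the other's *partner*. *Tests* are formulas built from $\top$ by finite conjunctions, finite disjunctions, and operators $\Diamond_\alpha$ with $\alpha\subseteq2^I$.

An unaware type passes $\top$ and no other test. For an aware type $\tau$ of Ann or Bob, the symbols $\top,\wedge,\vee$ have their usual meaning. The type passes $\Diamond_\alpha\varphi$ if there is $h\in\tau$ such that $K(h)\in\alpha$ and the partner's type at $h$ passes $\varphi$. By induction on formulas, passing a test is preserved by any map that preserves aware sets, $\sim_{\rm Ann}$, and $\sim_{\rm Bob}$.

A *protocol* consists of an initial set $K_0$ and the following finite data.

- Each player has *messages*, classified as *quiet* or *loud*. Every player other than Bob has exactly one quiet message, $\circ$.
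- There are *commands* $c$, each with a test $\varphi_c$. One command is *pass*, with test $\top$.
- For each aware set $K$ and command $c$, there is a nonempty set $E(K,c)$ of message profiles.

We impose two conditions.

**(P1)** $E(\emptyset,\text{pass})$ contains a profile of quiet messages.

**(P2)** Across all sets $E(K,c)$ with Ann in $K$, Ann's message determines $c$.

The *runs* of length $t$ form an awareness structure $\hat H_t$, starting from the empty run. A run $\hat h$ can be extended by any profile in $E(K(\hat h),c)$, provided Ann's type at $\hat h$ passes $\varphi_c$. If Ann is unaware, $c$ must be *pass*. A loud message makes its recipient aware. Types are sequences of own messages.

**Lemma 2.** *From a protocol one can compute a game with one secret in which each action of Ann carries a command and each signal contains the recipient's message, with these properties.*

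*(a) In any awareness structure, the commands carried by the rationalizable actions of an aware type of Ann are exactly those whose tests she passes. A profile in $R(h)$ with command $c$ produces messages in $E(K(h),c)$.*

*(b) The message sequences of the histories in $H_t$ are exactly the runs in $\hat H_t$, with the same aware sets.*

*Proof.* Let $\Phi$ be the set of all subformulas of the $\varphi_c$, and let $\Omega=2^I\times\Phi$. A *forecast* is a nonempty set $P\subseteq\Omega$. It *supports* $\Diamond_\alpha\psi$ if it contains $(K,\psi)$ for some $K\in\alpha$. Extend this notion to $\top,\wedge,\vee$ in the usual way. Enlarging a forecast preserves support. Define the score
$$
S(P,\omega)=\frac{2\cdot\mathbf 1[\omega\in P]-1}{|P|}\in[-1,1].
$$

*The game.* Every player has an old action $0$ that pays $-3$. Ann has a second old action $0'$ that pays $-4$. These are the players' actions in $T$. They carry the *label* $\top$ and, for Ann, the command *pass*.

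Bob's new actions are the pairs $(P,\varphi)$ such that $P$ supports the label $\varphi\in\Phi$. Ann's new actions are the triples $(P,\varphi,c)$ such that $P$ supports both the label $\varphi$ and $\varphi_c$. Every other player has one new action, which pays $0$. Let $\kappa(a)$ be the set of players who take new actions in $a$.

Nature chooses an element $\xi(K,c)$ of every set $E(K,c)$, a quiet message $\nu$ for Bob, and numbers $x_{\rm Ann},x_{\rm Bob}$ from the finite set of negatives of scores. Its actions in $T$ are those for which $\xi(\emptyset,\text{pass})$ is entirely quiet.

A new action of $i\in\{\text{Ann},\text{Bob}\}$ with forecast $P$ pays
$$
S\big(P,(\kappa(a),\text{the partner's label})\big)+x_i\ \ge\ -2 .
$$
The messages are $\xi(\kappa(a),c)$, where $c$ is Ann's command. The exception is that if Ann plays $0'$, Bob receives $\nu$ and everyone else receives $\circ$. A signal consists of the player's own action, payoff, and message.

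Unaware players choose $0$. By (P1) and the presence of $0'$, their signals are revealing exactly when their messages are loud. For aware players, old actions are strictly dominated. Hence $\kappa(a)=K(h)$ for all $a\in R(h)$, which proves the second claim in (a).

*Rationalizable actions.* Let $\tau$ be an aware type of Ann or Bob. Let $Y$ be the set of pairs $(K(h),\psi)$ such that $h\in\tau$ and $\psi$ is the label of a rationalizable action of the partner at $h$. At the fixed point of the elimination procedure, the beliefs allowed to $\tau$ induce exactly the distributions on $Y$. The term $x_i$ does not affect comparisons between new actions.

Against any such distribution, the forecast $Y$ has a positive expected score. A forecast $P\not\subseteq Y$ with a positive expected score is strictly worse than $P\cap Y$. Conversely, every nonempty $Q\subseteq Y$ is optimal against the uniform distribution on $Q$, because
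$$
\frac{2|P\cap Q|-|Q|}{|P|\,|Q|}\le\frac1{|Q|}.
$$
So the rationalizable actions are exactly the new actions whose forecasts are contained in $Y$. Their labels are the tests in $\Phi$ that $Y$ supports, and their commands are those for which $Y$ supports $\varphi_c$. By induction on formulas, simultaneously for all types of Ann and Bob, $Y$ supports a test in $\Phi$ exactly when $\tau$ passes it. This proves (a).

*Histories and runs.* Let $\pi_t$ send a history to its message sequence. It preserves aware sets and all relations $\sim_i$. We show by induction that $\pi_t$ maps into $\hat H_t$ and has a right inverse $\sigma_t$ preserving $\sim_{\rm Ann}$ and $\sim_{\rm Bob}$. The case $t=0$ is trivial.

If $(h,a)\in H_{t+1}$, then Ann passes the test of her command at $h$, and hence at $\pi_t(h)$. So $\pi_{t+1}(h,a)$ is a run.

Conversely, let $(\hat h,o)$ be a run obtained with command $c$. Ann passes $\varphi_c$ at $\sigma_t(\hat h)$. Choose a rationalizable action for her there that carries $c$, as a function only of $c$ and her type at $\hat h$. Choose one for Bob as a function only of his type at $\hat h$. The other players have unique rationalizable actions. Let nature select $o$ and cancel the scores with $x_{\rm Ann}$ and $x_{\rm Bob}$.

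This defines $\sigma_{t+1}(\hat h,o)$. Ann and Bob each receive payoff $0$ if aware and $-3$ if not. By (P2), the signals of each are determined by that player's own messages, so both relations are preserved. ∎

### A.3 Two protocols

**The computation.** From a Turing machine one can compute a finite alphabet $\Sigma$, a set of halting symbols, a map $f:\Sigma^2\to\Sigma$, and an initial row $x_0\in\Sigma^{\mathbb Z}$ such that the rows
$$
x_{s+1}(j)=f\big(x_s(j),x_s(j+1)\big)
$$
have three properties.

1. A halting symbol occurs in some row if and only if the machine halts on the empty tape.
2. Every symbol has a *phase* in $\mathbb Z_3$. The phase of $x_0(j)$ is $j \bmod 3$, and $f(d,d')$ has the phase of $d$.
3. A finite word of length at least two occurs in $x_0$ whenever each of its consecutive pairs does.

To obtain these, use the standard description of a step of the machine by a rule $F$ on triples of cells. Start from $\dots LLSBB\dots$, where $S$ is the cell holding the head and $L,B$ are two copies of the blank. Put $f(d,d')=\langle d,d'\rangle$ and $f(\langle d,d'\rangle,\langle d',d''\rangle)=F(d,d',d'')$, and define $f$ arbitrarily elsewhere. Row $2s$ is then a shift of the $s$-th configuration. Finally, attach phases to the symbols.

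An *initial tile* is a symbol occurring in $x_0$, and its *value* is that symbol. A *later tile* is a pair $(d,d')\in\Sigma^2$, and its value is $f(d,d')$. A tile has the phase of its value, and is halting if its value is.

Write $e\lhd e'$ if the phase of $e'$ exceeds that of $e$ by one and one of the following holds:

- both tiles are initial and $ee'$ occurs in $x_0$;
- $e=(d,d')$ and $e'=(d',d'')$ for some $d,d',d''$.

Put $e_0(j)=x_0(j)$ and $e_s(j)=(x_{s-1}(j),x_{s-1}(j+1))$ for $s\ge1$. Then $e_s(j)\lhd e_s(j+1)$. A *true column* is a sequence $(e_0(j),\dots,e_s(j))$.

**Lemma 3.** *Let $(e_0,\dots,e_s)$ and $(e'_0,\dots,e'_s)$ be true columns with $e_r\lhd e'_r$ for all $r$. Let $d,d'$ be the values of $e_s,e'_s$. Then $(e_0,\dots,e_s,(d,d'))$ is a true column.*

*Proof.* The second column is determined by a word $x_0(j)\cdots x_0(j+s)$. By property 3, this word preceded by $e_0$ occurs in $x_0$, say starting at position $i$. Then $e'_r=e_r(i+1)$ for all $r\le s$. For $r\ge1$, the first entry of $e_r$ is the value of $e_{r-1}$, and its second entry is the first entry of $e'_r$. Induction gives $e_r=e_r(i)$, and so $(d,d')=e_{s+1}(i)$. ∎

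**Features common to both protocols.** Number the tiles $2,\dots,N$, and let $k_e$ be the number of $e$. Each protocol uses a bipartite graph whose vertices are messages of Ann and messages of Bob. The tiles are loud messages of Ann. For every $e\lhd e'$, Bob has a quiet message $[e,e']$, called a *link*, adjacent to $e$ and $e'$.

Some sets $E(K,c)$ will consist of edges. An edge gives Ann and Bob its two ends. Any other player receives the loud message $K$ if aware and $\circ$ if not, with one exception for Carol below.

Every set $E(K,c)$ not otherwise specified consists of a single *stop*. In a stop everyone receives the loud message $(K,c)$, except that Dan receives $\circ$ if he is unaware and $c\neq\text{tell}$. If $K_0\ne\emptyset$, the set $E(\emptyset,\text{pass})$ is never used in a run, and we let it consist of one quiet profile.

The commands are *pass*, *tell*, and *write $e$* for each later tile $e$. Each protocol specifies an operator $\Diamond$ and, for each tile $e$, a test $\chi_e$ that is meant to identify $e$ as Ann's last message. The test of *write $(d,d')$* is
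$$
\bigvee\big\{\chi_e\wedge\Diamond\Diamond\chi_{e'}\ :\ e\lhd e'\text{ have values }d,d'\big\}.\tag{1}
$$

**Protocol A, for $m\ge3$.** Ann, Bob, and Dan are among the initially unaware players. Add the following to the graph.

- Ann's quiet message $\circ$ is adjacent to every link.
- Every link $[e,e']$ has a loud *twin*, adjacent only to $e$ and $e'$.
- Every tile $e$ starts its own path $e=g^e_0,g^e_1,\dots,g^e_{2N+3}$ of loud vertices. The last vertex, which is Bob's, is adjacent to $\circ$.
- Bob has one more quiet message $\star$, adjacent to each vertex $g^e_{2k_e}$.
- Bob has one more loud message $!$, adjacent to $\circ$ and to the halting tiles.

The set $E(K_0,\text{pass})$ consists of all edges that are not incident to a later tile. The set $E(K_0\cup\{\text{Ann}\},\text{write }e)$ consists of all edges incident to $e$.

Let $\Diamond$ refer to the aware sets containing both Ann and Bob. Put $U_B=\Diamond_{\text{Bob unaware}}\top$ and $U_A=\Diamond_{\text{Ann unaware}}\top$. Define
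$$
\chi_e=U_B\wedge\Diamond^{2k_e}\big(U_B\wedge\Diamond^{2(N-k_e)+3}U_A\big),\qquad
\varphi_{\rm tell}=U_B\wedge\Diamond U_A .
$$

**Protocol B, for $m=2$ and $n\ge4$.** Only Carol and Dan are initially unaware. Every edge carries a bit. Carol receives a loud message if the bit is 1 and $\circ$ if it is 0. Edges at links carry 0. Every tile $e$ starts its own path, whose edges carry the word
$$
w_e=(10)^{k_e}\,00\,(10)^{N+1-k_e}.
$$
There is also a command *write $e$* for each initial tile, with test $\top$. For every tile $e$, the set $E(K_0,\text{write }e)$ consists of the edges incident to $e$ and the edges of its path.

Let $\Diamond_1$ and $\Diamond_0$ refer to the aware sets with and without Carol, and put $\Diamond=\Diamond_0$. If $w_e=b_1\cdots b_l$, let $\chi_e=\Diamond_{b_1}\cdots\Diamond_{b_l}\top$. The test of *tell* is the disjunction of $\chi_e$ over the halting tiles.

Both protocols satisfy (P1) and (P2).

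### A.4 Theorem 1(ii)

Apply Lemma 2 to the appropriate protocol. Dan can discover exactly when some type of Ann, in some $\hat H_t$, passes $\varphi_{\rm tell}$.

Passing $\varphi_{\rm tell}$ or any $\chi_e$ requires two different aware sets to be present. These tests therefore fail in every one-point structure, and Dan cannot discover in the public process.

An aware player's message either names the current aware set or is a vertex of the graph. She receives a vertex while aware for only one aware set. So awareness is recognized after one play.

**If the machine halts, Dan can discover.** Let $\tau(j,s)$ be the message sequence $(e_0(j),\dots,e_s(j))$ of Ann. Let $\beta(j,s)$ be Bob's sequence of links $[e_r(j),e_r(j+1)]$ for $r\le s$. Both are empty for $s=-1$. We show by induction on $s$ that, for every $j$, there are runs with message sequences
$$
\big(\tau(j,s),\beta(j,s)\big)\quad\text{and}\quad\big(\tau(j+1,s),\beta(j,s)\big).\tag{2}
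$$
For $s=0$ this follows from the definitions. Suppose it holds for $s$.

The last edge of a run can be replaced by any edge from the same set $E(K,c)$. In Protocol A there is also the run $(\circ^s,\beta(j,s-1))$, which can be extended by any edge not incident to a later tile.

Hence the path of $e_s(j)$ is realized by a chain of types starting at $\tau(j,s)$. Bob's types on this chain have the form $(\beta(j,s-1),g)$. Ann's further types have the form $(\circ^s,g)$ in Protocol A and $(\tau(j,s-1),g)$ in Protocol B. In Protocol A the edges to $\star$ and $\circ$ are realized in the same way, and (2) shows that $\tau(j,s)$ passes $U_B$. In both protocols, therefore, $\tau(j,s)$ passes $\chi_{e_s(j)}$.

The types $\tau(j,s)$ and $\tau(j+1,s)$ both meet Bob's type $\beta(j,s)$. In Protocol A they also meet the aware type obtained by replacing its last link with the twin. So $\tau(j,s)$ passes test (1) for *write $e_{s+1}(j)$*. This holds for all $j$ and gives (2) for $s+1$.

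If $e_s(j)$ is halting, then $\tau(j,s)$ passes $\varphi_{\rm tell}$. In Protocol B this has just been shown. In Protocol A, use Bob's type $(\beta(j,s-1),!)$.

**If Dan can discover, the machine halts.**

*Step 1: spoiled runs.* Call a run *spoiled* if it contains a stop or if, in Protocol A, Bob receives $\star$ before the last date. Prefixes of unspoiled runs are unspoiled.

No type of Ann or Bob contains both spoiled and unspoiled runs. Both players see stops, and Bob sees $\star$. In a run of Protocol A without a stop, Bob's messages before the last date are quiet. At those dates he receives $\star$ exactly when Ann receives neither $\circ$ nor a tile, so she can tell as well.

In every spoiled run of Protocol A, Ann is aware. In every spoiled run of Protocol B, Carol is aware. Hence $\varphi_{\rm tell}$ fails at spoiled runs.

*Step 2: evaluating tests in the graph.* In a nonempty unspoiled run, the last edge determines the aware set. In Protocol A, each of Ann and Bob is aware exactly when that player's end is loud. In Protocol B, Carol is aware exactly when the bit is 1.

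Regard the edges as an awareness structure in which the types of Ann and Bob are the vertices. By Step 1, any test passed by a type at a nonempty unspoiled run is also passed by its last message in this structure.

Let $t^*\le\infty$ be the first date at which an unspoiled run gives Ann a halting tile. For runs shorter than $t^*$, we may delete the halting tiles and their edges from the graph.

In Protocol A, consider distances among the remaining loud vertices. The vertex $!$ is isolated among them. The other vertices of Bob that pass $U_A$ are the ends of the paths. The vertices of Ann that pass $U_B$ are tiles, at distance $2N+3$ from the nearest path end, and the vertices $g^d_{2k_d}$, at distance $2(N-k_d)+3\ge3$. So $\varphi_{\rm tell}$ fails.

Suppose a tile passes $\chi_e$. It must then reach, in $2k_e$ steps, some $g^d_{2k_d}$ with $k_d\ge k_e$. That vertex is at least $2k_d$ steps from $d$ and farther from every other tile. So $d=e$, and the tile is $e$. Moreover, since all $k_d\ge2$, a vertex that passes $U_B$ and is within two steps of a tile is itself a tile.

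In Protocol B, we claim that the only vertex of Ann passing $\chi_e$ is $e$. Define the height of one of her vertices as the number of blocks $10$ between it and its tile. A walk from one of her vertices with bits $10$ raises the height by one, and a walk with bits $00$ preserves it. Heights are at most $N+1$, so a walk with word $w_e$ must start at height zero, at some tile $d$.

The walk follows the path of $d$. The vertex reached after the first $k_d$ blocks has no edge with bit 1, so $k_e\le k_d$. If $k_e<k_d$, the block $00$ can only go back and forth along one edge, and the walk later gets stuck at that same vertex. Hence $d=e$. In particular, $\varphi_{\rm tell}$ fails once the halting tiles are deleted.

We obtain two conclusions for a type $\tau$ of Ann at an unspoiled run shorter than $t^*$.

(a) The type $\tau$ fails $\varphi_{\rm tell}$.

(b) Suppose $\tau$ passes $\chi_e\wedge\Diamond\Diamond\chi_{e'}$ and, in Protocol A, ends in a tile. Then $\tau$ ends in $e$, and some type of Bob meets both $\tau$ and a type $\tau'$ of Ann ending in $e'$.

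By Step 1 and (a), if Dan can discover then $t^*<\infty$.

*Step 3: all columns are true.* We show by induction on $t\le t^*$ that, if an unspoiled run of length $t$ ends with a tile for Ann, then her messages from her most recent initial tile onward form a true column. This is immediate if the last tile is initial.

Otherwise the last tile is $(d,d')$, and Ann's preceding type $\tau$ passed (1). In Protocol A, $\tau$ ends in a tile: Ann was aware, and Bob's message at that date was quiet and different from $\star$. So (b) gives tiles $e\lhd e'$ with values $d,d'$, a type $\tau'$, and a type of Bob meeting both $\tau$ and $\tau'$. By Step 1 and the induction hypothesis, $\tau$ and $\tau'$ end in true columns. The phase of the second exceeds that of the first by one.

At each date covered by both columns, Bob's message is adjacent to two different tiles. It is not $!$, because the date precedes $t^*$. So it is a link or a twin. The phases force the tile of $\tau$ to stand in the relation $\lhd$ to the tile of $\tau'$. Since $\lhd$ relates initial tiles only to initial tiles, the two columns begin at the same date. Lemma 3 completes the induction.

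The halting tile at date $t^*$ thus belongs to a true column, so the machine halts. ∎

### A.5 Theorem 2

In a determinate process, each $\mu_t$ is rational and can be computed by linear programming. The probability that Bob is aware is nondecreasing in $t$. Its limit is therefore left-c.e.

For the remaining claims we use counter machines with coin tosses. Such a machine has a finite set $Q$ of states, including an initial state $q_0$ and a halting state. It has counters $c_1,\dots,c_r$, initially zero. Let $z_j=\mathbf 1[c_j>0]$. In a nonhalting state $q$, the machine tosses a fair coin. Depending on $q$, $z$, and the toss, it moves to a state $q'$ and adds $d_j\in\{-1,0,1\}$ to each $c_j$, with $d_j\ge0$ when $z_j=0$. Counter machines simulate Turing machines (Minsky, 1967), and the tosses supply random bits when these are needed.

**Lemma 4.** *From such a machine and a rational $\varepsilon\in(0,1/4]$, one can compute a game as in Theorem 2 with the following property. On an event of probability $1-\varepsilon$ in the first play, Ann's later actions are the successive pairs $(q,z)$ of a run with fair tosses until it halts, and Bob discovers exactly if it halts. Off this event, Bob discovers almost surely.*

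*Proof.* Identify the set $Q\cup\{j^+,j^-:1\le j\le r\}$ with $\{1,\dots,N\}$. Bob's actions are $u,0,1,\dots,N$. Ann's actions are *start*, *end*, $\alpha_1,\dots,\alpha_N$, and the *instructions* $(q,z)$. In $T$, Ann has only *start* and Bob has only $u$.

*Messages.* At $(\text{start},u)$, nature draws a pair of messages for Ann and Bob with probabilities proportional to the following weights, where $1\le k\le N$.

| pair | $(C,\circ)$ | $(C,0)$ | $(C,q_0)$ | $(C,k)$, $k\ne q_0$ | $(k,k)$ | $(k,\circ)$ |
|---|---|---|---|---|---|---|
| weight | $1$ | $\delta$ | $\delta$ | $\delta/2$ | $2\delta$ | $2\delta/k$ |

Choose $\delta$ so that the weights other than the first sum to $\varepsilon/(1-\varepsilon)\le1/3$. Then $(C,\circ)$ has probability $1-\varepsilon$. Call Ann the *clerk* if she receives $C$, and *anchor $k$* if she receives $k$.

At any other action pair, nature tosses a fair coin and then may sound an *alarm*, which shows the action pair to both players. If there is no alarm, Ann sees the toss and Bob sees $\circ$. Given the toss, the probability of no alarm is:

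- $1/2$ at $(\alpha_k,k)$ and at $(\alpha_k,u)$;
- $1$ at $((q,z),u)$ and at $((q,z),0)$, for nonhalting $q$;
- $2^{\gamma(k)-2}$ at $((q,z),k)$, for nonhalting $q$ and $k\ge1$;
- $0$ at all other pairs.

Here $\gamma$ records the machine's transition from $(q,z)$ under that toss:
$$
\gamma(k)=\mathbf 1[k=q']-\mathbf 1[k=q]\ \ (k\in Q),\qquad \gamma(j^+)=d_j,\qquad\gamma(j^-)=0 .
$$

Formally, an action of nature lists an outcome for every action pair. Its actions in $T$ are those that give $(C,\circ)$ at $(\text{start},u)$. A signal consists of the player's own action, payoff, and message. Bob's payoff from $u$ will be constant, so he becomes aware at his first message other than $\circ$.

*Expected payoffs.* Bob gets $-1$ from $u$. From $k\ge1$ he gets $1$ if Ann plays $\alpha_k$. From $0$ he gets $1$ if she plays none of the $\alpha_k$. In all other cases he gets $0$.

Associate with *start*, the class of all instructions, $\alpha_k$, and *end*, respectively, the disjoint closed sets
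$$
\{0\},\qquad\Big[\tfrac{\delta}{1+\delta},\tfrac14\Big],\qquad\Big\{\tfrac k{k+1}\Big\},\qquad\{1\}.
$$
Choose a rational affine function $\ell$ for each, strictly above all the others on its own set. The pieces of a convex piecewise linear function with kinks between these sets will do. Subtract a common function so that $\ell=0$ for instructions.

Ann's expected payoff at $(a,b)$ is $\ell_a(\mathbf 1[b\ne u])+\eta W(a,b)$. The term $W$ vanishes unless $a$ is an instruction, and
$$
W((q,z),b)=\mathbf 1[b=q]+\sum_j z_j\big(2\cdot\mathbf 1[b=j^+]-3\cdot\mathbf 1[b=j^-]\big).
$$
Take the rational $\eta>0$ small enough not to overturn any of the strict comparisons between the functions $\ell$.

Players observe their payoffs, so we must produce these expectations without giving them additional information. Fix an action of either player. Its expected payoff has the same value $v$ against all opposing actions at which an alarm is impossible. If there are no such actions, put $v=0$. Pay $v$ when there is no alarm. After an alarm, pay $v+(V-v)/\lambda$, where $V$ is the desired expectation and $\lambda$ is the alarm probability at the displayed action pair. The payoff is then a function of the player's own action and message.

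*Play.* In the first play Ann knows that Bob is unaware, so they play $(\text{start},u)$. We show by induction that afterward the following actions are uniquely rationalizable. Once an alarm has sounded, they play $(\text{end},0)$. Until then:

- anchor $k$ plays $\alpha_k$;
- Bob plays $u$ if his first message was $\circ$, and $k$ if it was $k\in\{0,\dots,N\}$;
- the clerk plays the pair $(q,z)$ that the machine has reached under the tosses she has seen.

Suppose this holds at all earlier dates, and consider types that have seen no alarm.

Anchor $k$ has odds $k:1$ that Bob is aware, since her two possibilities have produced her observations with equal likelihood.

If Bob's first message was $0$, he is certain that Ann is the clerk. If it was $k\ge1$, his odds on anchor $k$ against the clerk started at $2:1$ or more. They have not fallen, since the probability of no alarm is $1/2$ with the anchor and at most $1/2$ with the clerk.

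Let $w$ be the clerk's posterior over Bob's first message, scaled so that $w(\circ)=1$. Then $w(0)=\delta$. For $k\ge1$, each play has multiplied $w(k)$ by $2^{\gamma(k)-2}\le1/2$. Her odds that Bob is aware therefore lie in $[\delta,1/3]$. Moreover, if the machine is in state $q$ with counters $c_j$, then
$$
w(q)=2w(\tilde q)>0\ \ \text{for all }\tilde q\in Q\setminus\{q\},\qquad w(j^+)=2^{c_j}w(j^-)>0.\tag{3}
$$

Four rounds of elimination now suffice.

1. Every aware type of Bob discards $u$.
2. Ann's probability that $b\ne u$ then equals her probability that Bob is aware. So anchor $k$ keeps only $\alpha_k$, the clerk keeps only instructions, and a type that has seen an alarm keeps only *end*.
3. Each aware type of Bob then has the stated action as his unique best reply.
4. The clerk then maximizes $w(q)+\sum_jz_j\big(2w(j^+)-3w(j^-)\big)$ over $(q,z)$. By (3), the unique maximizer is the machine's current pair.

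This completes the induction and shows that the process is determinate.

After $(C,\circ)$, the tosses are fair and independent, and an alarm sounds exactly when the machine halts. After $(k,\circ)$, an alarm sounds almost surely. After every other first pair, Bob is already aware. ∎

*Proof of Theorem 2.* If the machine halts with probability $\theta$, Lemma 4 gives the probability of discovery $\varepsilon+(1-\varepsilon)\theta$. Machines that ignore their tosses give (ii).

For (iii), use a nonhalting machine that ignores its tosses and visits a certain state infinitely often, at ever longer intervals. Ann's sequence of instructions is then not eventually periodic.

It remains to realize every left-c.e. number $p$ in (i). For $p=0$, take a game with strictly dominant actions in each tree in which Bob's signal depends only on his own action. For $p>0$, choose a positive rational $\varepsilon\le\min\{p,1/4\}$ and put $\theta=(p-\varepsilon)/(1-\varepsilon)$. Then $\theta$ is the limit of a computable nondecreasing sequence of rationals $\theta_s$.

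Let the machine generate the binary digits of a uniform random number $X\in[0,1]$. It halts as soon as, for some $s$, the first $s$ digits show that $X<\theta_s$. It halts with probability $\theta$, so Bob's probability of discovery is $p$. ∎
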